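# Identification, Equality Constraints and Equivalence in Linear Hawkes Processes with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated covariance of a linear Hawkes process is the covariance of a cyclic linear structural equation model with a stable coefficient matrix. We show that stability gives feedback models a theory like that of directed acyclic graphs. First, a directed graph is identifiable at every stable parameter if and only if it has no cycle of length two. Second, we find all equality constraints of such graphs. There is one for each missing edge, and it equates a partial correlation with a sum over walks. Third, we determine which of these graphs impose the same constraints. This extends the theorem of Verma and Pearl to graphs with arbitrarily many overlapping cycles, and the criterion can be checked in polynomial time. We also extend the identification theorem to hidden confounding outside the feedback loops, and show that the integrated covariance generically determines the skeleton.

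**Keywords:** equality constraints, global identifiability, feedback, linear Hawkes processes, structure learning

## 1. Introduction

Causal inference with linear models on directed acyclic graphs (DAGs) rests on three facts. The covariance determines the coefficients. Each missing edge imposes one equality constraint, and there are no others. Two graphs impose the same constraints exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).

Networks of event streams usually contain feedback. Mogensen (2022) showed that the integrated covariance of a linear Hawkes process is the covariance of a cyclic linear structural equation model (SEM), and used this to transfer identification results and equality constraints to Hawkes processes. This statistic can be estimated from counts in long time windows. Other approaches need time-resolved covariances (Bacry and Muzy, 2016; Jin and Huang, 2026) or third cumulants (Achab et al., 2017).

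For cyclic SEMs, however, the three facts are not available. No graph with a directed cycle is globally identifiable (Drton et al., 2011). Constraints are usually derived from rational identification formulas (Foygel et al., 2012; Chen et al., 2014), which need not exist. Richardson (1997) characterizes equivalence under conditional independence, but cyclic models have other constraints too. Ghassami et al. (2020) describe covariance equivalence through sequences of rotations. For graphs with at most one edge between any two nodes, Améndola et al. (2020) compute the dimension of the model and give a sufficient condition for equivalence.

Stability is known to help in special cases. Mogensen (2022, Proposition 9) proves that it makes a single directed cycle identifiable, and a version with signed coefficients appears in arXiv:2612.18781 (Appendix F). Lacerda et al. (2008) use stability for disjoint cycles in non-Gaussian models.

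In this paper, we prove analogues of all three facts for stable models on every directed graph without 2-cycles. Theorem 2 gives global identification, Theorems 5 and 8 give the constraints, and Theorem 12 characterizes equivalence. The constraints carry more information than those of the unrestricted SEM (Example 15). Hidden mediators, and hidden causes of a single observed process, are allowed throughout. Hidden common causes are covered only by the identification result in Theorem 3.

Proofs that do not follow their statements are given in Appendix A.

## 2. Hawkes Processes

A linear Hawkes process is a multivariate counting process $N$ with intensities

$$\lambda_t^\beta=\mu_\beta+\sum_\alpha\int_{-\infty}^{t-}\phi_{\beta\alpha}(t-s)\,dN_s^\alpha,\qquad \mu_\beta\ge0,\quad \phi_{\beta\alpha}\ge0 .$$

Let $\Phi_{\beta\alpha}=\int\phi_{\beta\alpha}$. We assume that the spectral radius $\rho(\Phi)$ is less than one and that the process is stationary with positive mean intensities. Let $V=\{1,\dots,n\}$ index the observed coordinates. Their *integrated covariance* is $\Sigma=\lim_{t\to\infty}t^{-1}\operatorname{Cov}(N^V_t-N^V_0)$. By Mogensen (2022, Corollary 6),

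$$\Sigma=(I-\Gamma)^{-1}\Omega(I-\Gamma)^{-\top}. \tag{1}$$

The matrix $\Gamma$ of *normalized effects* is nonnegative, has zero diagonal and satisfies $\rho(\Gamma)<1$. The matrix $\Omega$ is positive definite. For $\alpha\ne\beta$, we have $\Gamma_{\beta\alpha}=0$ unless $\alpha\to\beta$, and $\Omega_{\alpha\beta}=0$ unless $\alpha\leftrightarrow\beta$, in the latent projection of the causal graph on $V$.

### 2.1. Graphical Representation

Loops are absorbed in the normalization, so we omit them. Except in Section 3.1, graphs have only directed edges and $\Omega$ is diagonal.

A graph is *simple* if it has no 2-cycle $\alpha\rightleftarrows\beta$. Its *skeleton* is the undirected graph with the same adjacencies. We write $C(\alpha,\beta)$ for the set of common children of $\alpha$ and $\beta$, so $C(\alpha,\alpha)$ is the set of children of $\alpha$. A *v-structure* is a triple $\alpha\to\gamma\leftarrow\beta$ in which $\alpha$ and $\beta$ are distinct and nonadjacent. Inequalities and absolute values of arrays are entrywise.

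**Definition 1 (Stable models)** *A parameter $(\Gamma,\Omega)$ of a graph $\mathcal G$ is* stable *if $\rho(|\Gamma|)<1$. It is a* Hawkes parameter *if also $\Gamma\ge0$. We let $\mathbb S(\mathcal G)$ and $\mathbb S_+(\mathcal G)$ be the sets of matrices (1) given by stable parameters and by Hawkes parameters, respectively.*

Every element of $\mathbb S_+(\mathcal G)$ comes from a Hawkes process. Choose $h>0$ with $\Gamma h<h$ and $h_\alpha\le\Omega_{\alpha\alpha}$. Put $D=\operatorname{diag}(\sqrt{h_\alpha/\Omega_{\alpha\alpha}})$, $\Phi=I-D(I-\Gamma)$ and $\mu=(I-\Phi)h$. This process has mean intensity $h$, and its integrated covariance $(I-\Phi)^{-1}\operatorname{diag}(h)(I-\Phi)^{-\top}$ equals (1).

We often represent a parameter by $A=\Omega^{-1/2}(I-\Gamma)$, so that $\Sigma^{-1}=A^\top A$.

## 3. Identification

**Theorem 2** *For a directed graph $\mathcal G$, the following are equivalent.*

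1. *$\mathcal G$ is simple.*
2. *The map $(\Gamma,\Omega)\mapsto\Sigma$ is injective on stable parameters.*
3. *The map is injective on Hawkes parameters.*

**Proof** Clearly 2 implies 3. If $\mathcal G$ has a 2-cycle, a positive correlation between its two nodes can be produced by either of its edges alone. Hence 3 implies 1.

Let $\mathcal G$ be simple, and let $A$ and $B$ be stable parameters with $A^\top A=B^\top B$. Then $Q=BA^{-1}$ is orthogonal, so $QA=B$ and $Q^\top B=A$. The positive vector $u=\Omega^{1/2}(I-|\Gamma|)^{-\top}\mathbf 1$ satisfies

$$\sum_{\gamma\ne\beta}u_\gamma|A_{\gamma\beta}|<u_\beta A_{\beta\beta}\quad\text{for all }\beta. \tag{2}$$

Let $v$ be the corresponding vector for $B$. Suppose that $Q$ is not diagonal, and choose $\alpha\neq\beta$ to maximize $m=|Q_{\alpha\beta}|/(v_\alpha u_\beta)$. One of the two possible edges between $\alpha$ and $\beta$ is absent.

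If $\beta\to\alpha$ is absent, then $A_{\alpha\beta}=B_{\alpha\beta}=0$. Entry $(\alpha,\beta)$ of $QA=B$ and (2) give

$$|Q_{\alpha\beta}|A_{\beta\beta}\le\sum_{\gamma\ne\alpha,\beta}|Q_{\alpha\gamma}||A_{\gamma\beta}|<m\,v_\alpha u_\beta A_{\beta\beta}.$$

If $\alpha\to\beta$ is absent, entry $(\beta,\alpha)$ of $Q^\top B=A$ gives

$$|Q_{\alpha\beta}|B_{\alpha\alpha}\le\sum_{\gamma\ne\alpha,\beta}|Q_{\gamma\beta}||B_{\gamma\alpha}|<m\,v_\alpha u_\beta B_{\alpha\alpha}.$$

Both contradict the definition of $m$. Thus $Q$ is diagonal. Since $A$ and $B$ have positive diagonals, $Q=I$. ∎

### 3.1. Hidden Confounding

In this subsection, graphs may have bidirected edges. For a strongly connected component $S$, let $P(S)$ be the set of its ancestors outside $S$. We call $S$ *unconfounded* if no two of its nodes are joined by a bidirected path whose inner nodes, if any, lie in $P(S)$.

A set of at least two nodes is *rooted* if it is connected by its bidirected edges and one of its nodes can be reached from all the others by directed paths inside the set. Drton et al. (2011) prove that an acyclic mixed graph is globally identifiable if and only if it has no rooted set. The next theorem contains both their result and Theorem 2.

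**Theorem 3** *Consider the stable parameters of a directed mixed graph.*

*(a) If a component $S$ is unconfounded and has no 2-cycle, then $\Sigma$ determines $\Gamma_{SS}$, whatever the rest of the graph is.*

*(b) If all components are unconfounded, then $(\Gamma,\Omega)\mapsto\Sigma$ is injective if and only if the graph has no 2-cycle and no rooted set.*

## 4. Equality Constraints

From now on, $\mathcal G$ is simple. The models are invariant under positive rescaling of the coordinates, so we scale $K=\Sigma^{-1}$ to have unit diagonal. The off-diagonal entries $x_{\alpha\beta}=x_{\beta\alpha}$ of $X=I-K$ are then the integrated partial correlations.

We write a parameter as $z=(y,w)$, where $w_\gamma=\Omega_{\gamma\gamma}$ and $y_{\alpha\gamma}=\Gamma_{\gamma\alpha}/w_\gamma$ for each edge $\alpha\to\gamma$. Put

$$g_{\alpha\beta}(z)=\sum_{\gamma\in C(\alpha,\beta)}y_{\alpha\gamma}\,w_\gamma\,y_{\beta\gamma}.$$

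Entry by entry, the equation $K=(I-\Gamma)^\top\Omega^{-1}(I-\Gamma)$ reads

$$y_{\alpha\beta}=x_{\alpha\beta}+g_{\alpha\beta}(z)\quad(\alpha\to\beta),\qquad w_\alpha=\frac1{1-g_{\alpha\alpha}(z)}, \tag{3}$$

$$0=x_{\alpha\beta}+g_{\alpha\beta}(z)\quad(\alpha,\beta\text{ nonadjacent}). \tag{4}$$

We abbreviate (3) as $z=F(z)$. The map $F$ involves only the partial correlations of adjacent nodes. For a DAG, (3) is an incomplete Cholesky factorization (Meijerink and van der Vorst, 1977) in the fixed-point form of Chow and Patel (2015), and it can be solved node by node. A cyclic graph has no elimination order, and we use stability instead.

**Lemma 4** *Let $\bar z$ be a Hawkes parameter that satisfies the second equation in (3), and let $\rho(\bar\Gamma)<\theta<1$. There is a weighted $\ell^1$-norm in which the derivative $DF$ has norm at most $\theta$ throughout the box $\{z:|z|\le\bar z\}$.*

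**Proof** The positive vector $h=\sum_{k\ge0}(\bar\Gamma/\theta)^k\mathbf 1$ satisfies $\bar\Gamma h\le\theta h$. Define

$$\|\dot z\|=2\sum_{\alpha\to\beta}h_\alpha h_\beta|\dot y_{\alpha\beta}|+\sum_\alpha h_\alpha^2\,|\dot w_\alpha|/\bar w_\alpha^2 .$$

On the box, $|DF(z)|\le DF(\bar z)$. It therefore suffices to consider $z=\bar z$ and directions $\dot z\ge0$. Let $\dot g\geq 0$ be the derivative of $g$ in such a direction. Each pair of nodes carries at most one edge, so

$$\|DF(\bar z)\dot z\|=2\sum_{\alpha\to\beta}h_\alpha h_\beta\dot g_{\alpha\beta}+\sum_\alpha h_\alpha^2\dot g_{\alpha\alpha}\le\sum_{\alpha,\beta}h_\alpha h_\beta\dot g_{\alpha\beta}.$$

The right side is the derivative of $\sum_\gamma w_\gamma(\sum_{\alpha\to\gamma}h_\alpha y_{\alpha\gamma})^2$. It equals

$$\sum_\gamma\Big(2(\bar\Gamma h)_\gamma\sum_{\alpha\to\gamma}h_\alpha\dot y_{\alpha\gamma}+(\bar\Gamma h)_\gamma^2\,\dot w_\gamma/\bar w_\gamma^2\Big)\le\theta\|\dot z\|. \qquad ∎$$

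**Theorem 5** *Put $z^0=0$ and $z^{k+1}=\max(F(z^k),0)$.*

*(a) If $\Sigma\in\mathbb S_+(\mathcal G)$, then $z^k$ increases to its parameter, with error $O(\theta^k)$ for every $\theta>\rho(\Gamma)$.*

*(b) We have $\Sigma\in\mathbb S_+(\mathcal G)$ if and only if $z^k$ converges to a stable solution of (3) that satisfies (4).*

*(c) Near a Hawkes parameter with positive coefficients on all edges, the partial correlations of adjacent nodes vary freely in the model, and $z$ is an analytic function of them.*

**Proof** Let $z$ be the Hawkes parameter. The map $\max(F,0)$ is increasing on $[0,z]$ and fixes $z$, so it maps this box into itself. By Lemma 4 it is a $\theta$-contraction there when $\rho(\Gamma)<\theta<1$. This proves (a). Part (b) follows, since (3) and (4) together are equivalent to (1). Lemma 4 also shows that $I-DF(z)$ is invertible, so (c) follows from the implicit function theorem. ∎

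The partial correlations of adjacent nodes thus determine the parameter. Substituting it in (4) gives one equality constraint for each missing edge. By (b) and (c), every other restriction on $\Sigma$ is an inequality.

### 4.1. Constraints as Sums over Walks

**Definition 6 (Expansion)** *Let $\alpha\ne\beta$. An* expansion *of $(\alpha,\beta)$ is a walk in the skeleton obtained from the sequence $\alpha,\beta$ by one or more of the following steps.*

*(i) Insert a common child between two consecutive entries.*

*(ii) Replace an inner entry $\gamma$ by $\gamma,\delta,\gamma$, where $\delta$ is a child of $\gamma$.*

*The* weight *of a walk is the product of the variables $x_{\gamma\delta}$ over its steps. We let $f_{\alpha\beta}(x)$ be the sum of the weights of all distinct expansions of $(\alpha,\beta)$.*

Following Malioutov et al. (2006), we call $\Sigma$ *walk-summable* if $\rho(|X|)<1$.

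**Lemma 7** *Equation (3) has a unique solution $z(x)$ in formal power series with $y(0)=0$. The iterates of $F$ from $0$ increase to it coefficientwise, and $g_{\alpha\beta}(z(x))=f_{\alpha\beta}(x)$ for $\alpha\ne\beta$. These series have nonnegative coefficients and converge absolutely if $\Sigma$ is walk-summable.*

**Theorem 8** *(a) Let $\Sigma$ be walk-summable. Then $\Sigma\in\mathbb S(\mathcal G)$ if and only if*

$$x_{\alpha\beta}=-f_{\alpha\beta}(x)\quad\text{for all nonadjacent }\alpha,\beta. \tag{5}$$

*In that case its parameter is $z(x)$.*

*(b) If $\Sigma\in\mathbb S_+(\mathcal G)$ and all adjacent pairs have nonnegative partial correlation, then the series converge and (5) holds.*

The sign condition in (b) is automatic when no two adjacent nodes have a common child, since then $x=y$ on the edges.

**Example 9** Take the edges $1\to3$, $2\to3$, $4\to1$ and $4\to2$. Adding $4\to3$ gives a DAG with the constraint $x_{12}=-x_{13}x_{23}$. Adding $3\to4$ instead gives two overlapping cycles and the constraint $x_{12}=-x_{13}x_{23}w_3$, where

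$$w_3=\frac1{1-x_{34}^2w_4},\qquad w_4=\frac1{1-x_{14}^2w_1-x_{24}^2w_2},\qquad w_i=\frac1{1-x_{i3}^2w_3}\quad(i=1,2).$$

The cyclic graph has no d-separations, so its constraint is not a conditional independence. The two graphs have the same skeleton and v-structures but different constraints.

## 5. Equivalence

We call two simple graphs *equivalent* if they have the same skeleton and the same series $f_{\alpha\beta}$ for all nonadjacent pairs. By Theorem 8, this holds exactly when their stable models contain the same walk-summable matrices. Indeed, a matrix with one small nonzero partial correlation lies in the model exactly when that pair is adjacent, and the model near the identity determines the series.

**Definition 10 (Module)** *A set $M\subseteq V$ is a* module *if every node outside $M$ is a parent of all or of none of the nodes in $M$. It is* free *if it contains no v-structure.*

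**Lemma 11** *The maximal free modules partition $V$.*

**Proof** Single nodes are free modules. It suffices to show that the union of two intersecting free modules $M_1$ and $M_2$ is a free module. An outside parent of either is a parent of a common node, and hence of all nodes in both.

Suppose that the union contains a v-structure $\alpha\to\gamma\leftarrow\beta$, with $\gamma\in M_1$ say. The nodes $\alpha$ and $\beta$ are not both in $M_1$. If exactly one of them were, the other would be its parent. So both lie in $M_2\setminus M_1$, and they form a v-structure with any node of $M_1\cap M_2$. This contradicts the freeness of $M_2$. ∎

We call the maximal free modules the *blocks* of $\mathcal G$. They play the role that the chain components of the essential graph play for DAGs (Andersson et al., 1997). Unlike chain components, they need not be chordal, and directed cycles can pass through several of them.

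**Theorem 12** *Two simple graphs $\mathcal G$ and $\mathcal G'$ are equivalent if and only if*

1. *they have the same skeleton,*
2. *they have the same v-structures, and*
3. *every edge that they orient differently lies inside a block of $\mathcal G$.*

**Proof** *Sufficiency.* For small $x$, let $A$ be the matrix of the parameter $z(x)$ of $\mathcal G$. It is close to the identity. Let $M$ be a block. Since $M$ is free, $A_{MM}^\top A_{MM}$ vanishes on the nonadjacent pairs of $M$.

The subgraph of $\mathcal G'$ on $M$ has no v-structure, so its series vanish on nonadjacent pairs. By Theorem 8(a), it has a parameter $B_{MM}$, close to the identity, with $B_{MM}^\top B_{MM}=A_{MM}^\top A_{MM}$. Multiply the rows $M$ of $A$ by the orthogonal matrix $B_{MM}A_{MM}^{-1}$. This preserves $A^\top A$, and it creates no new outside parents because $M$ is a module.

Doing this for every block gives a parameter of $\mathcal G'$ that is close to the identity, and hence stable. By Theorem 8(a), the series of the two graphs agree for all small $x$.

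*Necessity.* Let the graphs be equivalent. The quadratic part of $f_{\alpha\beta}$ is $\sum_{\gamma\in C(\alpha,\beta)}x_{\alpha\gamma}x_{\beta\gamma}$. Hence, for nonadjacent $\alpha$ and $\beta$, the set $C(\alpha,\beta)$ is the same in both graphs. This proves condition 2. Call an edge *reversed* if the graphs orient it differently, and suppose that some reversed edge lies in no block. We derive a contradiction in three steps.

*Step 1: a shortest chain.* We adapt a notion from the theory of prime graphs (Chudnovsky et al., 2016). A *chain* is a sequence of distinct nodes $\nu_0,\dots,\nu_m$, $m\ge1$, such that $\nu_0$ and $\nu_1$ are joined by a reversed edge and, for $t\ge2$, the children of $\nu_t$ in $\mathcal G$ among the earlier nodes form one of the sets

$$\{\nu_{t-1}\}\quad\text{or}\quad\{\nu_0,\dots,\nu_{t-2}\}. \tag{6}$$

A chain is *split* if, for some nonadjacent $\alpha$ and $\beta$, the set $C(\alpha,\beta)$ contains some but not all of its nodes.

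Let $\nu_0$ and $\nu_1$ be the ends of a reversed edge that lies in no block. Put $Y_0=\{\nu_0\}$ and $Y_1=\{\nu_0,\nu_1\}$. For $t\geq1$, obtain $Y_{t+1}$ from $Y_t$ by adding every node that is a parent of some but not all nodes of $Y_t$.

An added node is a parent of all or none of $Y_{t-1}$, and it has the opposite relation to some node of $Y_t\setminus Y_{t-1}$. By induction, it is the last node of a chain that starts with $\nu_0,\nu_1$ and whose other nodes lie in $Y_t$.

The union of the sets $Y_t$ is a module. It is not free, so it contains a v-structure $\alpha\to\gamma\leftarrow\beta$. The set $C(\alpha,\beta)$ separates $\nu_0$ from either $\alpha$ or $\gamma$. Hence a split chain exists.

Now choose a shortest split chain $\nu_0,\dots,\nu_m$ among all chains, and let $C=C(\alpha,\beta)$ split it. By minimality,

$$C\text{ separates }\nu_m\text{ from each of }\nu_0,\dots,\nu_{m-1}. \tag{7}$$

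If $\nu_s$ and $\nu_t$ were joined by a reversed edge with $s<t$ and $t\ge2$, then $\nu_s,\nu_t,\nu_{t+1},\dots,\nu_m$ would be a shorter split chain. So no other edge between chain nodes is reversed, and (6) holds with the same alternative in both graphs.

*Step 2: a path with opposite roots.* Let $\pi$ be a path in the skeleton. Its *closure* in either graph is the smallest set of pairs that contains the edges of $\pi$, and that contains $\{\gamma,\delta\}$ whenever it contains two distinct edges $\gamma\to\kappa$ and $\delta\to\kappa$.

All coefficients of $z(x)$ are nonnegative and each $w_\kappa$ has constant term 1. Therefore, by (3), a series $y_{\gamma\delta}$ has a term in the variables of $\pi$ alone exactly when $\{\gamma,\delta\}$ is in the closure. The same is true of $f_{\gamma\delta}$ for a nonadjacent pair. By equivalence,

$$\text{a nonadjacent pair lies in both closures of }\pi\text{ or in neither.} \tag{8}$$

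A *spine* is a directed path in the closure, from one endpoint of $\pi$ to the other, such that no other edge of the closure points into any of its nodes.

We claim that for $t=1,\dots,m$ there is a path $\pi_t$ with node set $\{\nu_0,\dots,\nu_t\}$ and endpoints $\eta_t$ and $\nu_t$ with the following property. In one graph, the single edge $\eta_t\to\nu_t$ is a spine. In the other, there is a spine from $\nu_t$ to $\eta_t$.

For $t=1$, take the reversed edge. Assume the claim for $t<m$, and call the two graphs in the claim the first and the second. Write $\nu=\nu_{t+1}$. By (6), there are two cases.

- *The only earlier child of $\nu$ is $\nu_t$.* Extend $\pi_t$ by the edge $\nu\to\nu_t$. In the second graph, the closure gains only this edge, and the spine extends back to $\nu$. In the first graph, the closure also gains the pair $\{\eta_t,\nu\}$. By (8), this pair is adjacent. Since $\eta_t$ is not a child of $\nu$, the edge is $\eta_t\to\nu$. The closure gains nothing else, so this edge is a spine. Put $\eta_{t+1}=\eta_t$.

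- *All earlier nodes except $\nu_t$ are children of $\nu$.* Extend $\pi_t$ by the edge $\nu\to\eta_t$. In the first graph, the closure gains only this edge, and $\nu\to\eta_t\to\nu_t$ is a spine. In the second graph, let the old spine be $\nu_t\to\gamma_1\to\dots\to\gamma_l=\eta_t$. The closure gains in turn the edges $\nu\to\gamma_l,\dots,\nu\to\gamma_1$, and then the pair $\{\nu_t,\nu\}$. By (8), this pair is adjacent, and the edge must be $\nu_t\to\nu$. The closure gains nothing else, so this edge is a spine. Put $\eta_{t+1}=\nu_t$.

This proves the claim. Let $\pi=\pi_m$. By (7), one endpoint $\sigma$ of $\pi$ lies in $C$ and the other endpoint $\tau$ does not. Let $\mathcal G_\sigma$ be the graph whose spine starts at $\sigma$, and let $\mathcal G_\tau$ be the other. No edge of the closure points into $\sigma$ in $\mathcal G_\sigma$, and none points into $\tau$ in $\mathcal G_\tau$. In particular, the edges $\alpha\to\sigma$ and $\beta\to\sigma$ are not on $\pi$.

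*Step 3: comparing the series.* Set all variables to zero except $x_{\alpha\sigma}$, $x_{\beta\sigma}$ and those of $\pi$. The *order* of a term is its total degree in $x_{\alpha\sigma}$ and $x_{\beta\sigma}$.

In $\mathcal G_\sigma$, insert $\sigma$ between $\alpha$ and $\beta$, apply step (ii) along the spine down to $\tau$, and expand the spine edges into walks on $\pi$. This gives a term of $f_{\alpha\beta}$ of order 2 with at least two factors incident to $\tau$.

The same monomial is then the weight of an expansion in $\mathcal G_\tau$, and this expansion has $\tau$ as an inner entry. The step that inserted $\tau$ contributes two factors $y_{\gamma\tau}$ and $y_{\delta\tau}$. Each has order at least 1, because no edge of the closure points into $\tau$.

The expansion belongs to a summand $y_{\alpha\kappa}w_\kappa y_{\beta\kappa}$ of $f_{\alpha\beta}$ with $\kappa\in C$. Since $\tau\notin C$, the insertion of $\tau$ took place within one of these three factors. The other two factors therefore have order 0. Exchanging $\alpha$ and $\beta$ if necessary, we conclude that $y_{\alpha\kappa}$ has a term of order 0 in $\mathcal G_\tau$.

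Thus $\alpha\notin C$ and $\kappa\in C$ are both on $\pi$. By (7), one of them is $\nu_m$. If $\alpha=\nu_m$, then $\eta_m\in C$, so $\nu_m\to\eta_m$ in both graphs. This contradicts the claim in Step 2. Hence $\kappa=\nu_m$ is the only node of $\pi$ in $C$, and $\kappa=\sigma$.

In $\mathcal G_\tau$, the series $f_{\alpha\beta}$ now contains $y_{\alpha\sigma}x_{\beta\sigma}$, which has a term of order 1. In $\mathcal G_\sigma$, the only nonzero summand of $f_{\alpha\beta}$ is $y_{\alpha\sigma}w_\sigma y_{\beta\sigma}$. All its terms have order at least 2, because no edge of the closure points into $\sigma$. This contradicts equivalence. ∎

**Corollary 13** *Equivalence of simple graphs can be decided in polynomial time. The fraction of simple graphs on $n$ labelled nodes that are equivalent only to themselves tends to one as $n\to\infty$.*

### 5.1. Structure Learning

The next result concerns the graphs that fit a single integrated covariance matrix.

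**Theorem 14** *Let $\mathcal G$ be simple. For Lebesgue-almost every Hawkes parameter of $\mathcal G$, every simple graph $\mathcal G'$ with $\Sigma\in\mathbb S_+(\mathcal G')$ has the following properties.*

*(a) The skeleton of $\mathcal G'$ contains that of $\mathcal G$.*

*(b) Suppose that $\Sigma$ is walk-summable, or that all pairs adjacent in $\mathcal G$ have nonnegative partial correlation. If $\mathcal G'$ has no more edges than $\mathcal G$, then it is equivalent to $\mathcal G$.*

Part (a) holds at every coupling strength: a sparsest simple graph that fits $\Sigma$ generically has the true skeleton.

**Example 15** Let $\mathcal G$ consist of $1\to2\to3\to1$ and $4\to1$. Let $\mathcal G'$ consist of $1\to3\to2\to1$ and $4\to3$. When the cycle coefficients are nonzero, permuting and changing the signs of the rows of $A$ turns a parameter of one graph into a parameter of the other. The unrestricted SEMs therefore have the same polynomial constraints. The skeletons differ, however, so Theorem 14(a) separates the two Hawkes models.

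In fact, all blocks of $\mathcal G$ are single nodes and no two adjacent nodes have a common child. By Theorems 12 and 14, $\mathcal G$ is generically the unique sparsest simple graph that fits $\Sigma$. The same holds for the cyclic graph of Example 9, whose only nontrivial block is the nonadjacent pair $\{1,2\}$.

## 6. Conclusion

For stable linear models without 2-cycles, we proved global identifiability, found all equality constraints, and characterized the graphs that share them. For Hawkes processes, the normalized effects and the constraints can be computed from the integrated covariance by a monotone iteration.

Three limitations remain. Equivalent graphs may still differ in their inequality constraints. We do not know whether Theorem 14(b) holds without its condition on $\Sigma$. Finally, Theorem 12 does not cover 2-cycles or bidirected edges. For acyclic graphs with bidirected edges and at most one edge per pair, van Ommen (2024) gives a randomized test of equivalence.

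## Appendix A. Proofs

**Proof** [Theorem 3] Let $Y$ be a random vector with covariance $\Sigma$. Put $\varepsilon=(I-\Gamma)Y$ and $P=P(S)$. Every principal submatrix of $\Gamma$ is stable.

(a) The vectors $Y_P$ and $\varepsilon_P=(I-\Gamma_{PP})Y_P$ span the same space. The residual covariance of $Y_S$ after linear regression on $Y_P$ is therefore

$$(I-\Gamma_{SS})^{-1}\big(\Omega_{SS}-\Omega_{SP}\Omega_{PP}^{-1}\Omega_{PS}\big)(I-\Gamma_{SS})^{-\top}.$$

The matrix $\Omega_{PP}^{-1}$ is block diagonal along the bidirected components of $P$. Since $S$ is unconfounded, the middle factor is diagonal. Theorem 2 now determines $\Gamma_{SS}$.

(b) A 2-cycle prevents injectivity by Theorem 2. Given a rooted set, keep its bidirected edges and a directed spanning tree that converges to its root. This acyclic subgraph is not globally identifiable by Drton et al. (2011), and all its parameters are stable.

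For the converse, we follow their stepwise argument. Let two stable parameters give the same $\Sigma$, and treat the components in topological order. At a component $S$, the rows of $\Gamma$ and $\Gamma'$ indexed by $P$ agree by induction, and $\Gamma_{SS}=\Gamma'_{SS}$ by (a). Fix $\beta\in S$ and put

$$d=\Gamma_{\beta P}-\Gamma'_{\beta P},\qquad c=d(I-\Gamma_{PP})^{-1}.$$

Then $\varepsilon'_\beta-\varepsilon_\beta=c\,\varepsilon_P$ and $\varepsilon'_P=\varepsilon_P$. Hence $c\,\Omega_{PP}=\Omega'_{\beta P}-\Omega_{\beta P}$. Let $U$ be the support of $c$.

Let $U_0$ consist of the nodes of $U$ with no directed path to $\beta$ inside $U\cup\{\beta\}$. The identity $c=d+c\Gamma_{PP}$ gives $c_{U_0}=c_{U_0}\Gamma_{U_0U_0}$. By stability, $U_0$ is empty.

If a bidirected component $D$ of $U$ had no bidirected edge to $\beta$, then $c_D\Omega_{DD}=0$, which is impossible. So $U\cup\{\beta\}$ is rooted unless $U$ is empty. Therefore $d=0$. It follows that $\Gamma=\Gamma'$, and then $\Omega=\Omega'$. ∎

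**Proof** [Lemma 7] The map $g$ is quadratic in $y$, and $y(0)=0$. The terms of positive degree $k$ in $F(z)$ thus depend only on the terms of $z$ of lower degree. This gives existence, uniqueness and the increasing convergence of the iterates.

Write $(1-g_{\alpha\alpha})^{-1}$ as a geometric series and substitute repeatedly. The terms are indexed by *derivations*.

- A derivation of $y_{\alpha\beta}$ is either trivial, giving $x_{\alpha\beta}$, or consists of a node $\gamma\in C(\alpha,\beta)$ and derivations of $y_{\alpha\gamma}$, $w_\gamma$ and $y_{\beta\gamma}$. The derivations of $g_{\alpha\beta}$ are those of the second kind.
- A derivation of $w_\gamma$ is a finite list of children $\delta$ of $\gamma$, each with derivations of $y_{\gamma\delta}$, $w_\delta$ and $y_{\gamma\delta}$. The empty list is trivial.

Concatenation turns each derivation into a walk of the same weight. The two rules correspond to steps (i) and (ii), so the walks for $g_{\alpha\beta}$ are exactly the expansions of $(\alpha,\beta)$.

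We show that a walk has at most one derivation. Call a node chosen in a derivation a *leaf* if its three subderivations are trivial. Every nontrivial derivation has a leaf. On the walk, both neighbours of a leaf are its parents. Every other inner entry is next to one of its children, which is not its parent because $\mathcal G$ is simple. The leaves are therefore exactly the colliders of the walk.

Delete the first collider, merging its two neighbours if they are equal. This gives a derivation of a shorter walk, from which the original derivation can be recovered. Uniqueness follows by induction.

Hence $g_{\alpha\beta}(z(x))=f_{\alpha\beta}(x)$. Each series sums the weights of distinct walks with fixed endpoints, so it is dominated by an entry of $\sum_k|X|^k$. ∎

**Proof** [Theorem 8] (a) For a simple graph $\mathcal H$, let $z_{\mathcal H}$ be its series solution. We first show that $z_{\mathcal H}(t|x|)$ is a Hawkes parameter for $0\le t\le1$.

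Its matrix $\Gamma$ is nonnegative, continuous in $t$, and zero at $t=0$. By (3), the matrix $K_t=(I-\Gamma)^\top\Omega^{-1}(I-\Gamma)$ has unit diagonal, entries $-t|x_{\alpha\beta}|$ on adjacent pairs, and nonnegative entries elsewhere. If $\rho(\Gamma)=1$ for some $t$, there is a nonzero $h\ge0$ with $\Gamma h=h$. Then

$$0=h^\top K_th\ge h^\top(I-t|X|)h>0,$$

a contradiction. Since $|z_{\mathcal H}(x)|\le z_{\mathcal H}(|x|)$, the solution $z_{\mathcal H}(x)$ is stable. Its variances are positive because $|g_{\alpha\alpha}|<1$.

If (5) holds, then $z_{\mathcal G}(x)$ satisfies (3) and (4), so $\Sigma\in\mathbb S(\mathcal G)$.

Conversely, let $z$ be a stable parameter of $\mathcal G$ for $\Sigma$. Extend $\mathcal G$ to a simple graph $\mathcal H$ in which all pairs are adjacent. For $\mathcal H$, condition (4) is empty, so $z_{\mathcal H}(x)$ is a stable parameter for $\Sigma$. By Theorem 2, it equals $z$, extended by zeros.

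Thus $z$ and $z_{\mathcal G}(x)$ both lie in the box bounded by $z_{\mathcal H}(|x|)$. Both are fixed by the map that applies $F_{\mathcal H}$ and then sets the coordinates of the added edges to zero. By Lemma 4, this map strictly decreases distances in the box. Hence $z=z_{\mathcal G}(x)$, and (4) becomes (5).

(b) When $x\ge0$ on the edges, no truncation occurs in Theorem 5. The iterates $z^k$ are then the values at $x$ of the formal iterates in Lemma 7. By monotone convergence, $z(x)=\lim_kz^k$, which is the Hawkes parameter. Now apply (4). ∎

**Proof** [Corollary 13] The smallest module containing an edge is found by repeatedly adding nodes that are parents of some but not all nodes of the current set. The edge lies in a block exactly when this module is free. The conditions of Theorem 12 can therefore be checked in polynomial time.

In a uniformly random simple graph, each pair independently has one of three states. A given set of size $k\ge2$ is a module with probability

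$$\big((1/3)^k+(2/3)^k\big)^{n-k}\le(3/4)^{k(n-k)}.$$

The expected number of modules with $2\le k<n$ is at most $\sum_{k=2}^{n-1}\binom nk(3/4)^{k(n-k)}$, which tends to zero. Considering disjoint triples shows that $V$ is free with probability at most $(8/9)^{\lfloor n/3\rfloor}$. With probability tending to one, all blocks are single nodes. ∎

**Proof** [Theorem 14] There are finitely many graphs, so fix $\mathcal G'$.

(a) Suppose that $\Sigma\in\mathbb S_+(\mathcal G')$ for a set of parameters $A$ of positive measure. By Theorem 2, the corresponding parameter $B$ of $\mathcal G'$ is a function of $A$. This function is semialgebraic, so it is differentiable on some open set. Fix a point there.

Let $\mathcal Z$ be the space of symmetric matrices that are orthogonal to $A^\top\dot A+\dot A^\top A$ for all $\dot A$ supported on the diagonal and the edges of $\mathcal G$. Equivalently, $Z\in\mathcal Z$ if and only if

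$$Z_{\beta\alpha}=\sum_\gamma\Gamma_{\beta\gamma}Z_{\gamma\alpha}\quad\text{whenever }\alpha=\beta\text{ or }\alpha\to\beta. \tag{9}$$

Define $\mathcal Z'$ from $B$ and $\mathcal G'$ in the same way. Differentiating $A^\top A=B^\top B$ shows that $\mathcal Z'\subseteq\mathcal Z$.

Put $h=\Sigma\mathbf 1>0$. Then $(I-\Gamma)h=\Omega(I-\Gamma)^{-\top}\mathbf 1>0$, and the same vector satisfies $(I-\Gamma')h>0$. By (9), for nonzero $Z\in\mathcal Z$, the maximum of $|Z_{\alpha\beta}|/(h_\alpha h_\beta)$ is attained only at pairs that are nonadjacent in $\mathcal G$. The corresponding statement holds for $\mathcal Z'$ and $\mathcal G'$.

Let $\{\alpha,\beta\}$ be nonadjacent in $\mathcal G'$. There is a nonzero $Z\in\mathcal Z'$ that vanishes on all other nonadjacent pairs of $\mathcal G'$, since this leaves one more unknown than there are equations. Its maximum is attained at $\{\alpha,\beta\}$. As $Z\in\mathcal Z$, this pair is nonadjacent in $\mathcal G$.

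(b) Suppose that the hypotheses of (b) hold, with $\Sigma\in\mathbb S_+(\mathcal G')$, on a set of parameters of positive measure. By (a), the skeletons agree. The set is semialgebraic, so it has interior points.

By Theorems 5(c) and 8, there is an open set of values of the adjacent partial correlations on which the series $f_{\alpha\beta}$ of the two graphs converge absolutely and agree, for all nonadjacent pairs. Choose a point of this set with nonzero coordinates. The series converge on a polydisc about the origin that contains this point, so they are identical. Hence the graphs are equivalent. ∎
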